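# Exponentially many fault zeros: a limit to state sharing in UIO-based fault diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fault acting on $s$ out of $m$ actuators can be identified by a bank of unknown-input observers (UIOs), one for each candidate set. We ask whether the bank can be replaced by a single small linear filter, followed by an output map that is told which set is faulty. For dead-beat UIOs it can. For asymptotic UIOs, under standard rank and stability conditions, the least order is determined up to polynomial factors by the number of distinct nonzero invariant zeros of the $s$-actuator subsystems. These subsystems are tall, so their zeros are exceptional. Nevertheless, for every fixed $K\ge2$ and all large $s$ and $m/s$, we construct plants with $O(s\log(m/s))$ states in which any $Ks$ actuators admit an asymptotic UIO, yet every shared linear filter with vanishing error has order at least $\binom ms^{\alpha}$, where $\alpha=\alpha(K)>0$. In a second family, where stable zeros are guaranteed only for the candidate sets, a bound of the same form holds for any prescribed relative error below one.

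## I. Introduction

Fattore and Valcher [1] showed how to design, from fault-free data, a residual generator that identifies arbitrary actuator faults by means of a dead-beat UIO. They suggest three extensions: limiting the number of simultaneous faults, using a bank of generators, and allowing asymptotic UIOs. We prove a lower bound on the cost of combining them.

Banks of observers are classical in fault diagnosis [2], and Yang et al. [3] use banks of asymptotic UIOs against actuator attacks. Their drawback is that there are $\binom ms$ candidate sets. In related problems the remedy is *state sharing*, a device from supervisory control [4]: all members of the bank read the state of one filter and differ only in their output maps. For attacks on sensors, the combinatorial bank of [5] can be replaced by one partial observer per sensor [6].

For actuator faults, the possible obstruction is the known fact that invariant zeros are fixed poles of a UIO [7], [8]. Square subsystems typically have zeros. However, the rank condition that lets us tell two candidate sets apart forces each candidate subsystem to have at least $s$ more outputs than unknown inputs. Every zero is then a coincidence of high codimension. Since a plant has polynomially many parameters, one might expect polynomially many distinct zeros. We show that this expectation is false.

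Our contribution has three parts.

1. We determine the least order of a shared filter, up to polynomial factors, by counting zeros (Proposition 3). The lower bound allows time-varying filters, nonlinear output maps and any fixed delay.
2. For fixed $K$ and large $s$ and $m/s$, we construct a polynomial matrix of bounded degree in which any $Ks$ columns are generically independent, although some $s$ columns are dependent at each of $(m/s)^{\Omega(s)}$ integers (Proposition 4). This is the main step.
3. We deduce that a shared linear filter can need order $\binom ms^{\Omega(1)}$, even though its output map knows the faulty set (Theorem 6). The unshared bank shows that only the constant in the exponent can be improved.

We know of no earlier superpolynomial lower bound for distinguishable candidate sets in which the faulty set is supplied to the output map. The closest work to our construction is by Bhattiprolu, Guruswami, Lee and Ren [9], who build real subspaces with many sparse vectors and large second generalised Hamming weight. Lemma 11 is a variant of their idea for higher weights. Appending a popular syndrome to a parity-check matrix is a device from [10]. The new ingredient is a comparison of heights, in the spirit of Siegel's lemma: a random integer polynomial is much more likely to vanish at a small integer than at a non-real point, or identically.

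Section II states the problem, and Section III proves the bounds. Section IV expresses the relevant quantities through data and gives an example. Section V discusses limitations, and the Appendix contains a combinatorial lemma.

**Notation.** We write $[m]=\{1,\dots,m\}$. For $S\subseteq[m]$, $B_S$ consists of the columns of $B$ indexed by $S$, and $\mathbf 1_S$ is the indicator vector of $S$. FCR and FRR mean full column rank and full row rank, and $\dagger$ denotes the Moore–Penrose inverse. Vectors carry the maximum norm, and $\|f\|=\sup_k\|f(k)\|$ for a sequence. Logarithms are to base 2.

## II. State Sharing in a Bank of UIOs: Problem Statement

We consider the plant $\Sigma$ of [1],
$$x(k+1)=Ax(k)+Bu(k)+Ed(k)+Bf(k),\qquad y(k)=Cx(k),$$
with state $x(k)\in\mathbb R^n$, known input $u(k)\in\mathbb R^m$, disturbance $d(k)\in\mathbb R^r$, fault $f(k)\in\mathbb R^m$ and output $y(k)\in\mathbb R^p$. The fault is supported at all times in one set $S$ of $s\le m/2$ actuators.

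For $T\subseteq[m]$, a *zero of $T$* is a complex number $z\ne0$ at which
$$R_T(z)=\begin{bmatrix}zI-A&-B_T&-E\\ C&0&0\end{bmatrix}$$
is not FCR. It is *stable* if $|z|<1$.

**Assumption 1.**

- **A.** $[CB_T\ \ CE]$ is FCR whenever $|T|\le2s$.
- **B.** All zeros of sets of size $s$ are stable.
- **C.** The empty set has no zeros.

Parts A and B provide an asymptotic UIO for each candidate set. Parts A and C provide the dead-beat UIO of [1] for the fault-free plant.

A *diagnoser of order $N$* consists of a delay $\tau\ge1$, linear maps $\Psi_k$ with values in $\mathbb R^N$, and arbitrary maps $\varphi_{k,S}:\mathbb R^N\to\mathbb R^m$. It computes
$$\xi(k)=\Psi_k\big(u(0),y(0),\dots,u(k+\tau),y(k+\tau)\big),\qquad \hat f_S(k)=\varphi_{k,S}(\xi(k)).$$
Thus $\xi(k)$ collects everything the output maps read, such as filter states and current samples. It does not depend on the choice of $S$.

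The diagnoser has *accuracy $\gamma$* if
$$\limsup_{k\to\infty}\|\hat f_S(k)-f(k)\|\le\gamma$$
for every $S$ of size $s$, all $x(0),u,d$, and every $f$ supported in $S$ with $\|f\|\le1$. Accuracy $0$ means asymptotic identification. Accuracy $1$ is achieved by the trivial estimate $\hat f_S=0$.

**Remark 1.** Suppose, as in [1], that the fault starts after the dead-beat UIO has settled. Then the faulty actuators can be isolated. Indeed, if $x(k)$ is known, Assumption 1.A makes the solution of
$$y(k+1)-CAx(k)-CBu(k)=CBf(k)+CEd(k)$$
unique among those with $s$-sparse $f(k)$, so $x(k+1)$ is known too. This recursion feeds a nonlinear decision back into its state. Our lower bounds measure the cost of doing without such feedback, and do not apply to arbitrary nonlinear filters.

## III. Model-Based Analysis

### A. Filter order and zeros

Let $\zeta$ be the number of distinct complex numbers that are zeros of some set of size $s$, and let $\nu=\dim\ker C$.

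**Lemma 2.** *Under Assumption 1, suppose that a diagnoser has order $N$ and accuracy $\gamma$. Let $\lambda_1,\dots,\lambda_Z$ be zeros of sets of size $s$. For every $\gamma'>\gamma$ and $\ell\ge1$, there is $\Phi\in\mathbb C^{Z\times\ell}$ of rank at most $\nu N$ such that*
$$|\Phi_{ij}-\lambda_i^{\,j}|\le\gamma',\qquad 1\le i\le Z,\quad 0\le j<\ell.$$

*Proof.* We use only trajectories with $x(0)=0$ and $u=0$. For $k\ge\ell$, let $\mathcal I_{k,S}$ be the space of inputs $g=(f,d)$ that vanish outside the window $[k-\ell+1,k+\tau-1]$ and have $f$ supported in $S$. The resulting value of $\xi(k)$ is a linear function $\xi_k(g)$.

We claim that, for all large $k$ and all $S$ of size $s$,
$$g\in\mathcal I_{k,S},\ \ \xi_k(g)=0\quad\Longrightarrow\quad\|f(k)\|\le\gamma'\|f\|.\tag{1}$$
Otherwise there are a set $S$, times $k_1<k_2<\cdots$ with disjoint windows, and inputs $g_i=(f_i,d_i)\in\mathcal I_{k_i,S}$ such that $\xi_{k_i}(g_i)=0$, $\|f_i\|=1$ and $\|f_i(k_i)\|>\gamma'$. Apply the input $\sum_i\pm g_i$. By causality and linearity, $\xi(k_i)$ depends only on the first $i-1$ signs. We can therefore choose the $i$th sign so that the error at time $k_i$ exceeds $\gamma'$. This contradicts accuracy $\gamma$.

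Fix $k$ for which (1) holds. The next step is standard in optimal recovery [11]. For $a\in S$, the Hahn–Banach theorem extends the functional $g\mapsto f_a(k)$ from $\ker\xi_k$ to $\mathcal I_{k,S}$, keeping the bound $\gamma'\|f\|$. The difference between $f_a(k)$ and this extension vanishes on $\ker\xi_k$. Hence some $c\in\mathbb R^N$ satisfies
$$|f_a(k)-c^\top\xi_k(g)|\le\gamma'\|f\|,\qquad g\in\mathcal I_{k,S}.\tag{2}$$
Multiplying by a phase and taking real parts extends (2) to complex inputs.

Let $\lambda$ be a zero of $S$, and let $(\bar x,\bar f,\bar d)$ be a nonzero vector in $\ker R_S(\lambda)$. Assumption 1.C gives $\bar f\ne0$, so we may scale it to have $\bar f_a=1=\|\bar f\|$ for some $a\in S$. For $0\le j<\ell$, apply the input $\lambda^h(\bar f,\bar d)$ at the times $k-j+h$, where $0\le h<j+\tau$. Induction gives
$$x(k-j+h)=\lambda^h\bar x-A^h\bar x,\qquad y(k-j+h)=-CA^h\bar x,\qquad 0\le h\le j+\tau.$$
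Consequently $\xi(k)=M_j\bar x$, with a matrix $M_j$ that depends on neither $\lambda$ nor $S$. Since $|\lambda|<1$, (2) yields $|\lambda^j-c^\top M_j\bar x|\le\gamma'$.

Do this for each $\lambda_i$, and set $\Phi_{ij}=c_i^\top M_j\bar x_i$. Row $i$ of $\Phi$ is a fixed linear function of $c_i\otimes\bar x_i\in\mathbb C^N\otimes\ker C$. This space has dimension $\nu N$. ∎

**Proposition 3.** *Under Assumption 1, the least order $N^*$ of a diagnoser of accuracy $0$ satisfies*
$$\zeta\le\nu N^*,\qquad N^*\le(n+p)(n\zeta+n+2).$$
*The upper bound is achieved with delay one by a stable time-invariant filter and linear output maps.*

*Proof.* We first recall the usual UIO design [8], [1]. For $|S|=s$, put
$$E_S=[B_S\ \ E],\qquad D_S=E_S(CE_S)^\dagger,\qquad \Pi_S=I-D_SC.$$
Then $\ker\Pi_S=\operatorname{Im}E_S$, and $\Pi_S$ fixes $\ker C$ pointwise. Hence the zeros of $S$ are exactly the nonzero unobservable eigenvalues of $(\Pi_SA,C)$. In particular, $\zeta$ is finite.

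Choose $L_S$ so that $A_S=\Pi_SA-L_SC$ has all its assignable eigenvalues at the origin. Define
$$\hat x(k+1)=A_S\hat x(k)+L_Sy(k)+\Pi_SBu(k)+D_Sy(k+1),$$
$$\hat f_S(k)=[I_s\ \ 0](CE_S)^\dagger\big(y(k+1)-CA\hat x(k)-CBu(k)\big),$$
where all signals are zero at negative times and $\hat f_S$ is extended by zeros outside $S$. For a fault supported in $S$, the state error obeys $e(k+1)=A_Se(k)$ for $k\ge0$. Thus $\hat f_S(k)-f(k)\to0$.

Let $w$ be the unit delay, and set $\chi(w)=\prod_\lambda(1-\lambda w)^n$, the product being over the $\zeta$ zeros. This real polynomial is divisible by every $\det(I-wA_S)$. The transfer matrix from $(Bu,y)$ to $k\mapsto\hat f_S(k-1)$ is therefore $\chi^{-1}$ times a polynomial matrix of degree at most $n\zeta+n+1$. It suffices to filter $(Bu,y)$ by $\chi^{-1}$ and store the latest $n\zeta+n+2$ values.

For the lower bound, apply Lemma 2 with $Z=\ell=\zeta$. The Vandermonde matrix $(\lambda_i^j)$ is nonsingular, and so is $\Phi$ when $\gamma'$ is small enough. ∎

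If every candidate set admits a dead-beat UIO, then $\zeta=0$. The whole bank then shares a filter of order $(n+p)(n+2)$, whatever $m$ and $s$ are.

### B. A polynomial matrix with many exceptional points

Throughout this subsection and the Appendix, $Q=(m/s)^s$.

**Proposition 4.** *For every integer $K\ge2$ there are positive integers $\kappa,J,q$ and a number $\alpha>0$ with the following property. If $s\ge\kappa$ and $m\ge\kappa s$, there is a matrix $P(t)$ over $\mathbb Z[t]$, of degree at most $q$, with $m$ columns and at most $\log Q+J$ rows, of which at most $J$ are nonconstant, such that:*

- *a) any $Ks$ columns are linearly independent over $\mathbb R(t)$;*
- *b) at every non-real $t$, any $\lfloor1.05s\rfloor$ columns are linearly independent over $\mathbb C$;*
- *c) at each of at least $Q^\alpha$ integers $t$, some $s$ columns are linearly dependent.*

*Proof.* We may assume $K\ge3$. Lemma 11 in the Appendix provides a constant $\delta=\delta(K)$, an integer matrix $H$ with at most $\log Q$ rows, and a family $\mathcal F$ of at least $Q^{0.9}$ subsets of $[m-1]$ of size $s-1$. They satisfy $\dim\ker H_T\le\delta$ for $|T|\le Ks$, and $H\mathbf 1_S$ equals the last column of $H$ for each $S\in\mathcal F$. Set
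$$J=8\delta,\qquad q=2K,\qquad M=\lceil Q^{0.8/J}\rceil,\qquad\Lambda=\lfloor Q^{0.05/(qJ)}\rfloor.$$
For $\kappa$ large,
$$\binom m{Ks}\le Q^K,\quad\binom m{\lfloor1.05s\rfloor}\le Q^{1.1},\quad\Lambda\le M,\quad(M\Lambda^q)^J\le Q^{0.9}.\tag{3}$$

Let $\Gamma(t)$ be a random $J\times m$ matrix of polynomials of degree at most $q$, with independent coefficients. In the last column, the coefficients of $t^q$ are uniform on the integers of $[-M,2sM)$. All other coefficients are uniform on $\{0,\dots,M-1\}$. We take
$$P(t)=\begin{bmatrix}H\\ \Gamma(t)\end{bmatrix}.$$

We will use the following observation twice. Suppose that $J'\ge\delta$ independent random linear forms act on a space of dimension at most $\delta$, and that each annihilates any given nonzero vector with probability at most $\varepsilon$. Then
$$\Pr[\text{their common kernel is nonzero}]\le2^{J'}\varepsilon^{J'-\delta}.\tag{4}$$
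To see this, reveal the forms one at a time. If the kernel survives, at least $J'-\delta$ forms leave the current nonzero kernel unchanged. Each does so with conditional probability at most $\varepsilon$.

*Property a).* Fix $T$ of size $Ks$, and consider $\ker H_T$ over $\mathbb R(t)$. A row of $\Gamma$ annihilates a given nonzero vector with probability at most $M^{-(q+1)}$, because the equation determines one polynomial entry from the others. By (3) and (4), a) fails with probability at most
$$Q^K\,2^JM^{-(q+1)(J-\delta)}\le2^JQ^{K-0.7(2K+1)}.$$

*Property b).* Fix $T$ of size $\lfloor1.05s\rfloor$ with $\ker H_T\ne0$, and let the columns of $U$ be a real basis of this kernel. If a) holds, some maximal minor of $\Gamma_T(t)U$ is a nonzero polynomial. It uses at most $\delta$ rows, has degree at most $q\delta$, and vanishes wherever $P_T(t)$ is not FCR.

There are at most $2^J$ choices for these rows. Fix one choice, condition on values of these rows for which the minor is nonzero, and fix a non-real root $t$ of the minor. At least $J-\delta$ rows remain, independent of the conditioning. Evaluated at $t$, each annihilates a given nonzero complex vector with probability at most $M^{-2}$. The reason is that the value of $a_0+a_1t$ determines both real coefficients $a_0$ and $a_1$. By (3) and (4), the probability that a) holds and b) fails is at most
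$$Q^{1.1}\,4^Jq\delta\,M^{-2(J-2\delta)}\le4^Jq\delta\,Q^{-0.1}.$$
So a) and b) both hold with probability $1-O(Q^{-0.1})$.

*Property c).* Fix an integer $t\in[2,\Lambda]$. Call it *exceptional* if the last column of $\Gamma(t)$ belongs to
$$\mathcal Y_t=\{\Gamma(t)\mathbf 1_S:S\in\mathcal F\}.$$
In that case the $s$ columns of $P(t)$ indexed by $S\cup\{m\}$ are dependent for some $S\in\mathcal F$.

Consider an equation $\sum_{i=0}^qa_it^i=v$ in integers. It successively prescribes the residues of $a_0,\dots,a_{q-1}$ modulo $t$, and then the value of $a_q$. Each residue class contains between $M/(2t)$ and $2M/t$ elements of $\{0,\dots,M-1\}$. This has two consequences.

First, an entry of $\Gamma(t)$ outside the last column takes any given value with probability at most $(2/t)^q/M$. Thus, for distinct $S,S'\in\mathcal F$,
$$\Pr[\Gamma(t)\mathbf 1_S=\Gamma(t)\mathbf 1_{S'}]\le b:=\big((2/t)^q/M\big)^J.$$
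Let $X$ count the ordered pairs $(S,S')$ with equal images, including those with $S=S'$. By (3), $1/|\mathcal F|\le b$, so $\mathbb EX\le2b|\mathcal F|^2$. The Cauchy–Schwarz inequality gives $|\mathcal Y_t|\ge|\mathcal F|^2/X$, and Jensen's inequality then gives $\mathbb E|\mathcal Y_t|\ge1/(2b)$.

Second, every coordinate $v$ of a point of $\mathcal Y_t$ lies in $[0,2sMt^q)$. Since $0\le\sum_{i<q}a_it^i<Mt^q$, the required $a_q$ lies in $(-M,2sM)$. An entry of the last column therefore equals $v$ with probability at least $(2t)^{-q}/(3sM)$.

The last column is independent of $\mathcal Y_t$. Hence
$$\Pr[t\text{ is exceptional}]\ge\frac1{2b}\left(\frac{(2t)^{-q}}{3sM}\right)^J=\frac12(3s\,4^q)^{-J}=:\pi_0.$$
Now $1/\pi_0$ is polynomial in $s$, whereas $Q\ge2^s$. For $\kappa$ large, the probability that a) or b) fails is thus at most $\pi_0/2$. So, for each $t$, with probability at least $\pi_0/2$ both properties hold and $t$ is exceptional. Some outcome therefore satisfies a) and b) and has at least $(\Lambda-1)\pi_0/2$ exceptional integers. For $\kappa$ large this exceeds $Q^\alpha$, with $\alpha=0.04/(qJ)$. ∎

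### C. Lower bounds for asymptotic UIOs

**Lemma 5.** *Let $P(t)$ be a real $p\times m$ polynomial matrix of degree at most $q$, with at most $J$ nonconstant rows. Let $s\le s_1\le s_2\le m$ and $s_2\ge2s$. Suppose that any $s_2$ columns are independent over $\mathbb R(t)$, that any $s_1$ columns are independent at every non-real $t$, and that at each of $Z$ real points some $s$ columns are dependent.*

*For each $\gamma\in[0,1)$ there are reachable plants $\Sigma_1,\Sigma_2$ with $r=0$, $A$ nilpotent, $n\le p+2qJ$ and $\nu\le2qJ$. Both satisfy Assumption 1 and have $CB_T$ FCR for $|T|\le s_2$. Moreover:*

- *i) in $\Sigma_1$, sets of size at most $s_2$ have only stable zeros, and accuracy $0$ requires order at least $Z/(2qJ)$;*
- *ii) in $\Sigma_2$, sets of size at most $s_1$ have only stable zeros, and accuracy $\gamma$ requires order at least $(1-\gamma)Z/(4qJ)$.*

*Proof.* Let $W(w)$ be a polynomial matrix with $p$ rows, at most $J$ of them nonconstant, and of degree at most $2q$. Realise $z^{-1}W(z^{-1})$ row by row. A row of degree $h$ uses a chain of $h+1$ delays, whose last state is the output. Then restrict to the reachable subspace. The result has $A$ nilpotent, $CB=W(0)$, and the stated bounds on $n$ and $\nu$. As $zI-A$ is invertible for $z\ne0$, Assumption 1.C holds, and $z$ is a zero of $T$ exactly when $W_T(1/z)$ is not FCR.

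i) Only finitely many $t\in\mathbb C$ make some $s_2$ columns of $P(t)$ dependent. Choose a real $t_0$ at distance greater than one from all of them, and put $W(w)=P(t_0+w)$. Then any $s_2$ columns of $CB=P(t_0)$ are independent. Zeros of sets of size at most $s_2$ have the form $1/(t-t_0)$, with $t$ in this finite set, and hence are stable. At least $Z$ distinct ones belong to sets of size $s$, so Proposition 3 applies. Note also that the zeros of sets of size at most $s_1$ are real.

ii) For $\rho\in(0,1)$, substitute $2\rho w/(1+\rho^2w^2)$ for $w$ in the preceding $W$, and multiply the nonconstant rows by $(1+\rho^2w^2)^q$. Let $\Sigma_2$ realise the resulting polynomial matrix. The matrix $CB$ is unchanged. A nonzero $z\ne\pm\mathrm i\rho$ is a zero of $T$ in $\Sigma_2$ exactly when
$$\tfrac12(z/\rho+\rho/z)$$
is a zero of $T$ in $\Sigma_1$. For $|T|\le s_1$, the latter zeros lie in $(-1,1)$, so all zeros of $T$ in $\Sigma_2$ have modulus $\rho$. Among the zeros of sets of size $s$ are $\rho e^{\mathrm i\theta_1},\dots,\rho e^{\mathrm i\theta_Z}$, where the $\theta_i\in(0,\pi)$ are distinct and do not depend on $\rho$.

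Let $F=(e^{\mathrm ij\theta_i})_{1\le i\le Z,\ 0\le j<\ell}$ and $\beta=(1+\gamma)/2$. Summing geometric series shows that $FF^*/\ell\to I$ as $\ell\to\infty$. Choose $\ell$ so that $FF^*\succeq\beta\ell I$, and then $\rho$ so that $1-\rho^\ell\le(1-\gamma)/4$.

Given a diagnoser of order $N$ and accuracy $\gamma$, apply Lemma 2 with $\gamma'=\gamma+(1-\gamma)/4$. It gives a matrix $\Phi$ of rank at most $\nu N$ whose entries are within $\beta$ of those of $F$. By the Eckart–Young theorem, the squared Frobenius distance between them is at least the sum of the squared singular values of $F$ after the $\nu N$ largest. Therefore
$$(Z-\nu N)\beta\ell\le\beta^2Z\ell,$$
and so $\nu N\ge(1-\beta)Z=(1-\gamma)Z/2$. ∎

**Theorem 6.** *For every integer $K\ge2$ there are $\kappa,\alpha>0$ such that the following holds for all $s\ge\kappa$, $m\ge\kappa s$ and $\gamma\in[0,1)$. There are reachable plants $\Sigma_1,\Sigma_2$ with $r=0$ that satisfy Assumption 1, have $CB_T$ FCR whenever $|T|\le Ks$, and have*
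$$n,p\le\kappa s\log(m/s),\qquad\dim\ker C\le\kappa.$$

- *i) In $\Sigma_1$, all zeros of sets of at most $Ks$ actuators are stable, and every diagnoser of accuracy $0$ has order at least $\binom ms^\alpha$.*
- *ii) In $\Sigma_2$, every diagnoser of accuracy $\gamma$ has order at least $(1-\gamma)\binom ms^\alpha$.*

*Proof.* Apply Lemma 5 to the matrix of Proposition 4, with $s_1=s$ and $s_2=Ks$. The numbers $q$ and $J$ depend only on $K$, and $\binom ms\le e^sQ\le Q^{1.1}$ for $m/s$ large. It remains to increase $\kappa$ and decrease $\alpha$. ∎

When $m$ is a fixed large multiple of $s$, both bounds are exponential in $n+m+p$. For comparison, the unshared bank in the proof of Proposition 3 has order at most $n\binom ms+n+p$.

In $\Sigma_2$, sets of more than $s$ actuators may have unstable zeros. We can exclude these up to size $Ks$, at the price of a weaker bound.

**Corollary 7.** *For every integer $K\ge2$ there is $\alpha'>0$ such that, for infinitely many $s$ and every $\gamma\in[0,1)$, some plant with $n,m,p=O_K(s)$ has the following properties. It satisfies Assumption 1. Every set $T$ of at most $Ks$ actuators has $CB_T$ FCR and only stable zeros. Accuracy $\gamma$ requires order at least $(1-\gamma)2^{s^{\alpha'}}$.*

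*Proof.* We use tensor amplification, as in [9], [10]. Take $P$ from Proposition 4 with parameters $s_0$ and $m_0=\kappa s_0$, and fix $j$ with $1.05^j\ge K$. Stack the $j$ matrices $I\otimes\cdots\otimes P(t)\otimes\cdots\otimes I$, and put $s=s_0^j$. The result has $O(s)$ rows and columns, and its kernel is $(\ker P(t))^{\otimes j}$.

Over any field, the least support size of a nonzero vector is multiplicative under tensor products of subspaces [9, Fact 2.2]. For this kernel it therefore exceeds $(1.05s_0)^j\ge Ks$ at every non-real $t$, and it is at most $s$ at $2^{\alpha s_0}$ or more integers. Lemma 5, with $s_1=s_2=Ks$, gives order at least $(1-\gamma)2^{\alpha s_0}/O(s)$. Take $\alpha'=1/(2j)$ and $s_0$ large. ∎

**Remark 8.** The bound in Theorem 6.ii) also covers smooth, locally stable nonlinear filters. Consider a time-invariant $C^1$ filter started at a zero equilibrium whose linearisation is Schur stable, with locally Lipschitz output maps $\varphi_S$. Suppose that its limiting error is at most $\gamma_0\|f\|$, where $\gamma_0<\gamma$.

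Take $x(0)=0$, $u=0$ and a fault $\varepsilon f$ with $\|f\|\le1$. Since $A$ is nilpotent, $\|y\|=O(\varepsilon)$. The filter state is then $\varepsilon\xi(k)+o(\varepsilon)$, uniformly in $k$ and $f$, where $\xi$ is the response of the linearised filter to the fault $f$. For small $\varepsilon$, the maps $\xi\mapsto\varepsilon^{-1}\varphi_S(\varepsilon\xi)$ give the linearised filter accuracy $\gamma$ on these trajectories. These are the only trajectories used in Lemma 2.

## IV. Data-Driven Analysis

As in [1], let $U_p,D_p,X_p,Y_p$ collect input, disturbance, state and output samples from a fault-free experiment, and let $X_f,Y_f$ collect the states and outputs one step later. The matrix $D_p$ is not measured.

**Assumption 2.** The dimension $r$ is known, and $[U_p^\top\ D_p^\top\ X_p^\top]^\top$ is FRR.

Write $U_p^{-T}$ for $U_p$ with the rows indexed by $T$ deleted. The rank tests of [1] extend to subsets of actuators as follows.

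**Proposition 9.** *Under Assumption 2, $\nu=n-\operatorname{rank}Y_p$. For every $T\subseteq[m]$ and $z\ne0$,*
$$[CB_T\ \ CE]\text{ is FCR}\iff\operatorname{rank}\begin{bmatrix}X_p\\ Y_f\\ U_p^{-T}\end{bmatrix}=n+m+r,$$
$$z\text{ is a zero of }T\iff\operatorname{rank}\begin{bmatrix}zX_p-X_f\\ Y_p\\ U_p^{-T}\end{bmatrix}<n+m+r.$$

*Proof.* The first claim holds because $Y_p=CX_p$ and $X_p$ is FRR. For the others, substitute $X_f=AX_p+BU_p+ED_p$ and $Y_f=CX_f$, and factor out the FRR matrix of Assumption 2. The rows corresponding to $U_p^{-T}$ eliminate the columns of $B$ outside $T$. The two ranks are then $m-|T|+n+\operatorname{rank}[CB_T\ \ CE]$ and $m-|T|+\operatorname{rank}R_T(z)$. ∎

The data thus determine whether Assumption 1 holds, as well as both bounds of Proposition 3. The plants of Theorem 6 are reachable and have $r=0$, so any input that is persistently exciting of order $n+1$ produces data satisfying Assumption 2 [12]. Further data cannot reduce the order, since the lower bounds hold with the model known.

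**Example 10.** The difference between dead-beat and asymptotic UIOs already appears with one faulty actuator. Take $s=1$, $r=0$ and
$$A=\begin{bmatrix}0&I_2\\0&0\end{bmatrix},\qquad C=[I_2\ \ 0],\qquad B_{\{j\}}=[1\ \ \ j\ \ -\lambda_j\ \ -j\lambda_j]^\top,\quad j\in[m].$$
Actuator $j$ has transfer vector $z^{-2}(z-\lambda_j)[1\ \ j]^\top$, so Assumption 1 holds when all $|\lambda_j|<1$. If all $\lambda_j=0$, Proposition 3 gives a dead-beat diagnoser of order at most $36$ for every $m$. If $\lambda_j=j/(m+1)$, then $\zeta=m$ and $\nu=2$, and accuracy $0$ requires order at least $m/2$.

## V. Concluding remarks

The dead-beat hypothesis of [1] guarantees that a bank of observers can share a filter of polynomial order. With asymptotic observers this can fail exponentially, even if the plant could tolerate $K$ times as many faults and the output stage is told the faulty set.

Our construction is probabilistic, and we have not optimised the small exponent $\alpha$. The plants used for approximate identification have zeros close to the unit circle. We do not know whether the bound of Corollary 7 can be raised to $\binom ms^{\Omega(1)}$.

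## Appendix

The following lemma uses standard counting arguments for sparse parity checks [13] and for generalised Hamming weights of random codes [14].

**Lemma 11.** *For every integer $K\ge3$ there are integers $\delta,\kappa$ such that, if $s\ge\kappa$ and $m\ge\kappa s$, some integer matrix $H$ with $m$ columns and at most $\log Q$ rows satisfies:*

- *i) $\dim\ker H_T\le\delta$ whenever $|T|\le Ks$;*
- *ii) $H\mathbf 1_S$ equals the last column of $H$ for at least $Q^{0.9}$ sets $S\subseteq[m-1]$ of size $s-1$.*

*Proof.* Choose first $\eta\in(0,1)$ and then $\delta\ge6$ so that
$$64\eta\log\big(e(1+1/\eta)\big)\le0.02,\qquad\frac{16K}\delta\log\big(e(1+4\delta/\eta)\big)\le0.02.\tag{5}$$
Take $\kappa$ large in terms of $K,\eta,\delta$, and put $a=\lceil\eta s\rceil\le2\eta s$. We will use the bound $(e(1+v/h))^h$ on the number of vectors in $\mathbb Z_+^h$ whose entries sum to at most $v$.

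*First block.* Let $\Delta=2+2\lceil\frac12\log(2m/a)\rceil$, so that $\Delta\le2\log(m/s)$ for $\kappa$ large. Choose $\Delta$ independent uniformly random maps $[m]\to[16a]$, and stack their incidence matrices to form $H_1$.

Suppose that $j\le a$ given columns sum to zero over $\mathbb F_2$. Under each map, at least $j/2$ of them then land on a previously occupied value. For one map this has probability at most $2^j(j/(16a))^{j/2}=(j/(4a))^{j/2}$. The probability that any nonempty set of at most $a$ columns sums to zero is therefore at most
$$\sum_{j=1}^a\left(\frac{em}j\right)^j\left(\frac j{4a}\right)^{j\Delta/2}\le\sum_{j\ge1}\left(\frac{em}{4a}\,4^{1-\Delta/2}\right)^j\le\sum_{j\ge1}(e/8)^j<1.$$
Fix $H_1$ with no such set. It has $16a\Delta\le64\eta\log Q$ rows. For $|S|=s-1$, the entries of $H_1\mathbf 1_S$ sum to at most $s\Delta$. By (5), this vector takes at most $Q^{0.02}$ values.

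*Second block.* Let $H_2$ have $h=\lceil(8K/\delta)\log Q\rceil$ rows, with independent Bernoulli entries of mean $\theta=\delta/a$. For $\kappa$ large,
$$\theta\le\tfrac12,\qquad2Ks\le h\le(16K/\delta)\log Q.$$
Let $V$ be a $\delta$-dimensional subspace of the kernel of $H_1$ over $\mathbb F_2$. Its nonzero vectors $v$ have Hamming weight $|v|>a$. A random row is orthogonal to $V$ with probability
$$2^{-\delta}\sum_{v\in V}(1-2\theta)^{|v|}\le2^{-\delta}+e^{-2\delta}\le2^{1-\delta}.$$

Fix $T$ of size $Ks$, and reveal the rows of $H_2$ one at a time. If the common kernel of $(H_1)_T$ and $(H_2)_T$ over $\mathbb F_2$ has dimension at least $\delta$, then at least $h-Ks$ rows left unchanged a kernel of dimension at least $\delta$. This has probability at most
$$2^h\,2^{(1-\delta)(h-Ks)}\le2^{-\delta h/4}\le Q^{-2K}.$$
There are at most $Q^K$ sets $T$. Hence, with probability greater than $1/2$, all these kernels have dimension less than $\delta$. The same then holds over $\mathbb R$.

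Now average the sum of the entries of $H_2\mathbf 1_S$ over the sets $S\subseteq[m-1]$ of size $s-1$. This average has expectation at most $\theta hs\le\delta h/\eta$. By Markov's inequality it is at most $2\delta h/\eta$ with probability at least $1/2$. Fix $H_2$ with both this property and the kernel property. For at least half of the sets $S$, the sum is then at most $4\delta h/\eta$. By (5), $H_2\mathbf 1_S$ takes at most $Q^{0.02}$ values on these sets.

*Last column.* Stack $H_1$ and $H_2$. By (5), there are at most $\log Q$ rows. For $\kappa$ large, $\binom{m-1}{s-1}\ge(m/s)^{s-1}\ge Q^{0.95}$, so at least $\frac12Q^{0.95-0.04}\ge Q^{0.9}$ sets $S$ have the same image. Replace the last column by this image, and call the result $H$. This gives ii). Changing one column increases the dimension of each kernel by at most one, which gives i). ∎

## References

[1] G. Fattore and M. E. Valcher, "A data-driven approach to UIO-based fault diagnosis," arXiv:2404.06158, 2024.

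[2] P. M. Frank, "Fault diagnosis in dynamic systems using analytical and knowledge-based redundancy: A survey and some new results," *Automatica*, vol. 26, 1990.

[3] T. Yang, C. Murguia, M. Kuijper and D. Nešić, "An unknown input multi-observer approach for estimation, attack isolation, and control of LTI systems under actuator attacks," arXiv:1811.10159, 2018.

[4] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part 1: Exact matching," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[5] M. S. Chong, M. Wakaiki and J. P. Hespanha, "Observability of linear systems under adversarial attacks," *Proc. American Control Conference*, 2015.

[6] C. Lee, H. Shim and Y. Eun, "On redundant observability: From security index to attack detection and resilient state estimation," arXiv:1805.02640, 2018.

[7] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

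[8] M. Darouach, M. Zasadzinski and S. J. Xu, "Full-order observers for linear systems with unknown inputs," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[9] V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," arXiv:2410.02636.

[10] I. Dumer, D. Micciancio and M. Sudan, "Hardness of approximating the minimum distance of a linear code," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[11] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[12] J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor, "A note on persistency of excitation," *Systems Control Lett.*, vol. 54, 2005.

[13] R. G. Gallager, *Low-Density Parity-Check Codes*, MIT Press, 1963.

[14] V. Guruswami, "List decoding from erasures: Bounds and code constructions," *IEEE Trans. Inform. Theory*, vol. 49, 2003.
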